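# Under the Planted Clique Hypothesis, SP-AV Resists Control by Deleting Candidates in Random Elections with Short, Non-Bullet Ballots

Claude

*Autonomous unpublished manuscript*

**Abstract.** Erdélyi, Nowak, and Rothe showed that sincere-strategy preference-based approval voting (SP-AV) makes 19 of 22 types of control NP-hard, and asked how it behaves in the typical case. We answer this question for control by deleting candidates in the following model. There are $m$ candidates and a sufficiently large polynomial number of independent voters. Rankings are uniformly random, and the number of approvals per vote follows a fixed distribution with finite support and minimum $r$.

Suppose that $r\ge2$ and that the planted clique hypothesis holds. For budgets $m^\alpha$ with $1-\frac1r<\alpha<1-\frac1{r+1}$, both constructive and destructive control are almost always impossible, yet an errorless polynomial-time algorithm can almost never tell. Moreover, on a distribution computationally indistinguishable from this model, every polynomial-time chair needs polynomially more deletions than an optimal chair.

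For constructive control we also prove sharp bounds that use no unproven assumption. We determine the optimal number of deletions asymptotically. A polynomial-time chair comes within any factor larger than $\lambda_r=((r+1)^2/4r)^{1/(r+1)}<1.109$ of it. No factor smaller than $\lambda_r$ is achievable by stable chairs, a class that contains this algorithm and low-degree polynomial algorithms. Neither plurality nor approval voting has such a gap.

## 1 Introduction

The organizer of an election, called the *chair*, can often change its outcome by changing who takes part. Bartholdi, Tovey, and Trick [BTT92] proposed computational hardness as a defense against such *control*. They studied the constructive goal of making a given candidate win. Hemaspaandra, Hemaspaandra, and Rothe [HHR07] added the destructive goal of unseating a winner. A voting system *resists* a type of control if such control can change the outcome but the chair's problem is NP-hard.

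Erdélyi, Nowak, and Rothe [ENR09] obtained 19 resistances from a small change to a system of Brams and Sanver [BS06]. In their system, SP-AV, voters rank the candidates and approve of an initial segment of the ranking. A vote that approves of nobody, or of everybody, is repaired by moving its approval line one step. With this rewrite rule, SP-AV inherits the resistances of both plurality and approval voting. Fallback voting [EFRS15] and normalized range voting [Men13] were later shown to have 20 resistances. Worst-case approximability of control is studied in [BCLN25].

These results leave open whether control is hard in more than a few contrived elections. Accordingly, [ENR09] closes by asking for a typical-case analysis of SP-AV. The later evidence has been discouraging. Manipulation of random elections is easy with nonnegligible probability [MR15], and heuristics solve many random control instances [RS13, EFRS15]. We know of no published proof that candidate control of a natural system is hard when rankings are uniformly random.

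We show that the rewrite rule creates such hardness. Suppose every voter approves of a bounded number of candidates, and at least $r$ of them. A vote moves to a new candidate only when all its approved candidates are deleted. To benefit from these transfers, the chair must find an unusually dense part of a random hypergraph whose edges have at least $r$ vertices. For $r=1$, when "bullet votes" for a single candidate occur, a greedy search is asymptotically optimal. For $r\ge2$ it is not. Table 1 compares the systems.

| System | Optimal number of deletions | Best factor for stable chairs |
|---|---|---|
| Plurality | $m^{1/2}$ | $1$ |
| SP-AV, two approvals per vote | $(2m^2)^{1/3}$ | $(9/8)^{1/3}\approx1.040$ |
| SP-AV, seven approvals per vote | $(7m^7)^{1/8}$ | $(16/7)^{1/8}\approx1.109$ |
| SP-AV, $r$ approvals per vote | $(rm^r)^{1/(r+1)}$ | $\lambda_r$ |

*Table 1: Constructive control by deleting candidates, asymptotically, with at least $m^3$ random voters. The factor is largest at $r=7$. In plain approval voting the chair simply deletes everyone who ties or beats the favorite, which is optimal and typically takes linearly many deletions.*

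The closest earlier work on the underlying optimization problem concerns Gaussian arrays. Gamarnik and Li [GL18] analyzed a greedy search for a submatrix of large average. Bhamidi, Gamarnik, and Gong [BGG25] showed that for tensors of order $r$ it attains the fraction $2\sqrt r/(r+1)$ of the optimum, and that no online algorithm does better. Our algorithm adapts this procedure, and $\lambda_r$ derives from their constant.

Our bound for stable chairs builds on two ideas of Huang and Sellke: branching families of correlated inputs [HS25a], and positive correlation along reversible chains [HS25b]. The branching arguments just cited need an algorithm that is online or has concentrated overlaps. A stable chair need be neither, and we use a fixed-point argument instead. Our planted clique reduction uses a variant of the reflection cloning of Brennan, Bresler, and Huleihel [BBH18].

Section 2 defines the model and the notions of hardness. Section 3 states and proves the results. Section 4 lists what remains open.

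## 2 Preliminaries

### 2.1 SP-AV and Control by Deleting Candidates

An election $(C,V)$ has a set $C$ of $m$ candidates and a list $V$ of $n$ votes. A vote is a strict ranking of $C$ with an approval line, and it approves of the candidates above the line. The candidates with the most approvals win. When candidates are deleted, each vote is restricted to the remaining ones and the following rule is applied.

**Rule 1** ([ENR09]). Suppose at least two candidates remain. A vote that approves of none of them is changed to approve of its top remaining candidate. A vote that approves of all of them is changed to disapprove of its bottom remaining candidate.

If every vote approves of exactly one candidate, SP-AV is plurality voting.

**Name:** Control by Deleting Candidates.

**Instance:** An election $(C,V)$, a designated candidate, and a budget $k$.

**Question (constructive):** Can the designated candidate be made the unique winner by deleting at most $k$ others?

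**Question (destructive):** Can the designated candidate be kept from being the unique winner by deleting at most $k$ others?

### 2.2 Random Elections

Fix a probability distribution $\mu=(\mu_j)$ on the positive integers, with finite support and rational probabilities. Let $r$ be the least integer in its support and $\bar\mu$ its mean.

**Definition 2.1.** In the *impartial culture* $\mathrm{IC}_\mu(m,n)$, the votes are independent. Each has a uniformly random ranking and, independently of the ranking, approves of its top $j$ candidates with probability $\mu_j$.

For constructive control the designated candidate is a fixed $p\in C$. We call $D\subseteq C-\{p\}$ *successful* if deleting $D$ makes $p$ the unique winner. For destructive control the designated candidate is the winner of $(C,V)$, or the first one in case of a tie.

Limits are taken as $m\to\infty$, and "w.h.p." means with probability $1-o(1)$. Inequalities are asserted for sufficiently large $m$. Algorithms handle real numbers to polynomially many bits, which changes all probabilities by $o(1)$. We put

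$$k_*=\Big(\frac{\bar\mu\,m^r}{\mu_r}\Big)^{1/(r+1)},\qquad a_r=\int_0^1\sqrt{rt^{r-1}}\,dt=\frac{2\sqrt r}{r+1},\qquad \lambda_r=a_r^{-2/(r+1)}.$$

### 2.3 Typical-Case Resistance and Stable Chairs

Our first notion of hardness rules out the frequently self-knowingly correct algorithms of Homan and Hemaspaandra [HH09], one of the models that [ENR09] points to.

**Definition 2.2.** An algorithm is *errorless* if on every instance it gives either the correct answer or "don't know." A system *typically resists* a control type at a given budget if every errorless polynomial-time algorithm answers "don't know" w.h.p.

**Planted Clique Hypothesis** (see, e.g., [BBH18]). For every fixed $0<\varepsilon<1/2$, every randomized polynomial-time algorithm has advantage $o(1)$ in distinguishing the random graph $G(m,1/2)$ from the same graph with a clique planted on $\lfloor m^{1/2-\varepsilon}\rfloor$ random vertices.

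Our second notion concerns finding a control action. A *chair* is a function $\mathcal A$ that maps the votes $V$ and a random seed to a set of candidates to delete.

**Definition 2.3.** Let $V\sim \mathrm{IC}_\mu(m,n)$, and obtain $V'$ by redrawing each vote independently with probability $m^{-\delta}$. A chair is *$\delta$-stable* if, using the same seed in both runs,
$$\mathbb E\,|\mathcal A(V)\,\triangle\,\mathcal A(V')|=o(k_*).$$

A stable chair has complete information and unlimited running time. By a standard argument [GJW24, HS25b], the class contains low-degree polynomials, a common proxy for efficient algorithms.

**Proposition 2.4.** Let $f(V)\in\mathbb R^{C-\{p\}}$ be a sum of functions that each depend on at most $\Delta=o(m^\delta)$ votes, with $\mathbb E\|f\|^2=O(k_*)$. The chair who deletes $v$ when $f_v\ge u_v$, for independent uniform $u_v\in[1/2,1]$, is $\delta$-stable.

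**Proof.** Write $f'=f(V')$. The Efron–Stein decomposition gives $\mathbb E\|f-f'\|^2\le2\Delta m^{-\delta}\,\mathbb E\|f\|^2=o(k_*)$. At most $4(\|f\|^2+\|f'\|^2)$ candidates have $\max(f_v,f'_v)\ge1/2$. Only these can be treated differently in the two runs, each with probability at most $2|f_v-f_v'|$. Now apply Cauchy–Schwarz. ∎

## 3 Results for SP-AV in Random Elections

The first theorem applies to all polynomial-time algorithms.

**Theorem 3.1.** Assume the planted clique hypothesis. Let $r\ge2$, let $n=m^a$ for an integer $a\ge r+6$, and let $0<\eta<\frac1{2r(r+1)}$. Put
$$h=\lfloor m^{1-1/r+\eta}\rfloor,\qquad h'=\lfloor m^{1-1/(r+1)-\eta}\rfloor.$$
The following hold for both constructive and destructive control by deleting candidates.

1. Under $\mathrm{IC}_\mu(m,n)$, at every polynomial-time computable budget between $h$ and $h'$, control is impossible w.h.p. and SP-AV typically resists it.
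2. There is a polynomial-time samplable distribution, which no polynomial-time test distinguishes from $\mathrm{IC}_\mu(m,n)$ with more than $o(1)$ advantage, on which $h$ deletions suffice w.h.p., but every polynomial-time chair with budget $h'$ fails w.h.p.

In the constructive case, $h'$ may be replaced by $(1-\eta)k_*$.

The second theorem is unconditional.

**Theorem 3.2.** Let $r\ge1$, $n\ge m^3$, and $0<\eta<1$. For constructive control under $\mathrm{IC}_\mu(m,n)$:

1. W.h.p., the smallest successful set has size between $(1-\eta)k_*$ and $(1+\eta)k_*$.
2. Some randomized polynomial-time chair, which is $\delta$-stable for every $\delta>0$, finds w.h.p. a successful set of size at most $(1+\eta)\lambda_rk_*$.
3. There is $\delta=\delta(r,\eta)>0$ such that every $\delta$-stable chair finds a successful set of size at most $(1-\eta)\lambda_rk_*$ with probability only $o(1)$.

| Budget | Control possible w.h.p.? | Complexity |
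|---|---|---|
| $m^{1-1/r+\eta}$ to $(1-\eta)k_*$ | no | hard to certify, assuming planted clique |
| $(1+\eta)k_*$ to $(1-\eta)\lambda_rk_*$ | yes | stable chairs fail |
| at least $(1+\eta)\lambda_rk_*$ | yes | polynomial time |

*Table 2: Overview for constructive control when $r\ge2$ and $n=m^a$ with $a\ge r+6$.*

### 3.1 Transferred Approvals

Let $k$ be an integer with $k/k_*\to\nu$ for a constant $\nu>0$. Put
$$\ell=\ln(m/k)\sim\frac{\ln m}{r+1},\qquad\theta=\nu^{-(r+1)/2}.$$

For $|D|\le3k$ and $v\notin D$, let $E_D(v)$ be the set of votes that disapprove of $v$ and rank only members of $D$ above $v$. These are exactly the votes that Rule 1 transfers to $v$ when $D$ is deleted. No vote approves of all remaining candidates, so the other half of the rule is not used.

The sets $E_D(v)$ for different $v\notin D$ are disjoint, and $E_D(v)\cap E_{D'}(v)=E_{D\cap D'}(v)$. We write $E_D$ for $E_D(p)$. If $|D|=t$, a random vote lies in $E_D(v)$ with probability
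$$\pi(t)=\frac1{m-t}\sum_j\mu_j\binom tj\Big/\binom mj .$$
Let $\pi=\pi(k)\sim\mu_rk^r/m^{r+1}$. Uniformly for $t\le3k$,
$$\frac{\pi(t)}\pi=\Big(\frac tk\Big)^r+o(1),\qquad \frac{\pi(t+1)-\pi(t)}{\pi}=\frac{r(t/k)^{r-1}+o(1)}k. \tag{1}$$
Also $\pi(t)=O((t/k)^r\pi)$, and the second differences of $\pi(t)$ are $O(\pi/k^2)$.

We measure deviations in units of $\Lambda=\sqrt{2k\ell n\pi}$. For a set $F$ of votes, define
$$\mathrm{dev}_V(F)=\frac{|\{i:V_i\in F\}|-n\Pr(F)}\Lambda,\qquad X_V(D)=\mathrm{dev}_V(E_D).$$
We omit $V$ when it is clear. Put $\rho=\Lambda/(n\pi)$. Since $\pi=\Theta(1/(mk))$ and $n\ge m^3$, we have $\rho=O(\sqrt\ell\,k/m)\le m^{-1/(r+2)}$.

We use four standard facts.

* **Bernstein's inequality.** If $Y_1,\dots,Y_n$ are i.i.d. with $|Y_i|\le M$ and variance at most $\pi W$, then for $y>0$,
$$\Pr\Big[\sum_i(Y_i-\mathbb EY_i)\ge y\Lambda\Big]\le\exp\Big(-\frac{k\ell\,y^2}{W+\rho My}\Big).\tag{2}$$
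* **Moderate deviations.** If $Y$ is a sum of independent indicators with standard deviation $\sigma$, and $z\to\infty$ with $z=o(\sigma)$, then
$$\Pr[Y\ge\mathbb EY+z\sigma]=e^{-(1+o(1))z^2/2}.\tag{3}$$
* **Counting.** For $0\le\beta\le3$, at most $\exp(\beta k\ell+O(k))$ subsets of $C$ have size at most $\beta k$.
* **Negative association** [JP83]. Multinomial counts are negatively associated. So are the coordinates of a sum of indicator vectors of independent uniform subsets of prescribed sizes. Hence the number of coordinates exceeding a threshold obeys the Chernoff bounds.

The first lemma shows that success depends essentially on $X(D)$ alone.

**Lemma 3.3.** For every $\xi>0$, the following hold w.h.p.

1. Every successful $D$ with $|D|\le k$ has $X(D)\ge\theta-\xi$.
2. Every $D\subseteq C-\{p\}$ with $|D|\le2k$ and $X(D)\ge\theta+\xi$ can be extended in polynomial time, by at most $2k/\ell$ candidates, to a successful set.

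**Proof.** Let $\zeta=\min(\xi/5,\theta/2)$. Let $\mathrm{base}(v)$ be the value of $\mathrm{dev}$ on the set of votes that originally approve of $v$. After $D$ is deleted, all remaining candidates have the same expected score. They are therefore ordered by $\mathrm{base}(v)+\mathrm{dev}(E_D(v))$.

*Original approvals.* Condition on the number of approvals in each vote. W.h.p., each approval score then has mean $n\bar\mu/m+o(\Lambda)$ and variance asymptotic to $n\bar\mu/m\sim\theta^2\Lambda^2/(2\ell)$. By (3), for fixed $y>0$,
$$\Pr[\mathrm{base}(v)\ge y]=(k/m)^{y^2/\theta^2+o(1)}.$$
The inequalities of Chebyshev, Markov, and Chernoff now give, w.h.p.:

* $|\mathrm{base}(p)|\le\zeta$;
* the set $R=\{v:\mathrm{base}(v)\ge\theta+\zeta\}$ has at most $k/\ell$ members;
* at least $2k$ candidates have $\mathrm{base}(v)\ge\theta-\zeta$.

*Transfers to rivals.* Call $v\notin D$ *exceptional* for $D$ if $|\mathrm{dev}(E_D(v))|>\zeta$. Let $J=\lceil3^{r+2}/\zeta^2\rceil$. Fix $D$ with $|D|\le 2k$, together with $J$ candidates outside $D$ and a sign for each. Apply (2) to the signed sum of the indicators of their sets $E_D(v)$, with $M=1$, $W=3^rJ$, and $y=J\zeta$. The bound is at most $e^{-8k\ell}$. By a union bound, w.h.p. every such $D$ has fewer than $J$ exceptional candidates.

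*Small extensions.* If $D'\supseteq D$ adds at most $2k/\ell$ candidates and $v\notin D'$, then $E_{D'}(v)-E_D(v)$ has probability $o(\pi)$. By (2), its deviation exceeds $\zeta$ in absolute value with probability $e^{-\omega(k\ell)}$. So w.h.p. this happens for no $D,D',v$.

For part 1, some rival outside $D$ is not exceptional and has $\mathrm{base}(v)\ge\theta-\zeta$. Since $p$ beats this rival, $X(D)\ge\theta-3\zeta$.

For part 2, also delete $R$ and all exceptional candidates other than $p$. Then the value of $p$ is at least $\theta+\xi-2\zeta$, and that of every remaining rival is less than $\theta+3\zeta$. ∎

### 3.2 The Optimal Chair

**Lemma 3.4.** Let $0<\xi<1$. W.h.p., $\max_{|D|\le k}X(D)\le1+\xi$. If $r\ge2$, then w.h.p. this maximum is also at least $1-\xi$.

**Proof.** The upper bound follows from (2) with $M=W=1$ and a union bound.

For the lower bound we combine a second moment estimate with concentration, as in [Fri90]. Let $y=1-\xi/2$, and let $Z$ count the $k$-sets $D$ with $X(D)\ge y$. By (3), each $k$-set qualifies with probability $\exp(-(y^2+o(1))k\ell)$.

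Two $k$-sets sharing $xk$ candidates both qualify with probability at most
$$\exp\Big(-\Big(\frac{2y^2}{1+x^r}-o(1)\Big)k\ell\Big).$$
This is (2) for the sum of their indicators, with $W=2+2x^r+o(1)$. The fraction of pairs with this overlap is at most $\exp(-xk\ell+O(k))$. For $r\ge2$ and $0\le x\le 1$,
$$\frac{2x^r}{1+x^r}\le\frac{2x^2}{1+x^2}\le x.$$
Thus $\mathbb EZ^2\le e^{o(k\ell)}(\mathbb EZ)^2$, and so $\Pr[Z>0]\ge e^{-o(k\ell)}$.

Let $f$ be the largest number of votes in $E_D$ over all $k$-sets $D$. One vote changes $f$ by at most one, and $f\ge b$ is certified by $b$ votes. Talagrand's inequality [AS16, Theorem 7.7.1] gives
$$\Pr[f\le b-t\sqrt b]\,\Pr[f\ge b]\le e^{-t^2/4}.$$
Take $b=\lceil n\pi+y\Lambda\rceil\sim n\pi$ and $t\sqrt b=\xi\Lambda/2$. Then $t^2=\Omega(k\ell)$, so $\Pr[f\le n\pi+(1-\xi)\Lambda]=o(1)$. ∎

**Proof of Theorem 3.2(1).** For $k=\lfloor(1-\eta)k_*\rfloor$ we have $\theta>1$. By Lemmas 3.3 and 3.4, w.h.p. no set of size at most $k$ is successful.

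For $k=\lfloor(1+\eta/2)k_*\rfloor$ we have $\theta<1$. If $r\ge2$, the same lemmas give a successful set of size at most $k+o(k)$. If $r=1$, then $\lambda_r=1$, and such a set is supplied by part 2, which is proved independently in Section 3.4. ∎

### 3.3 Resistance from Planted Clique

In this section $r,n,\eta,h,h'$ are as in Theorem 3.1. We first show that destructive control is typically impossible.

**Lemma 3.5.** Under $\mathrm{IC}_\mu(m,n)$, w.h.p. there is a unique winner, who remains the unique winner whenever at most $h'$ other candidates are deleted.

**Proof.** Use Section 3.1 with $k=\lfloor k_*\rfloor$, so that $\Lambda=\Theta(\sqrt{n\ell/m})$. For $|D|\le h'$ we have $\Pr(E_D(v))=O(m^{-\eta}\pi)$. Also $\rho\le m^{-\eta}$. By (2) and a union bound, w.h.p. $|\mathrm{dev}(E_D(v))|\le m^{-\eta/3}$ for all these $D$ and all $v\notin D$. It therefore suffices to show that w.h.p. some candidate leads all others by $\sqrt{n/m}/\ln m$ approvals.

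Project each vote's approval vector orthogonally to the all-ones vector. By symmetry, the projection is centered and isotropic in that hyperplane, with variance asymptotic to $\bar\mu/m$ in each direction. After scaling to identity covariance, its norm is $O(\sqrt m)$.

For a normalized sum of $n$ i.i.d. centered vectors $Y$ in dimension $d$ with identity covariance, the Gaussian approximation errs by $O(d^{1/4}\,\mathbb E\|Y\|^3/\sqrt n)$ on every convex set [Ben03]. Here that error is $o(1/m)$. Apply this to the $m$ disjoint convex events that a given candidate has the required lead. The claim follows because the gap between the two largest of $m$ independent standard Gaussians has order $1/\sqrt{\ln m}$ in probability. ∎

**Construction 3.6.** The input is a graph with vertex set $C$. Let $\kappa=\lfloor m^{1/2-\eta/2}\rfloor$. Let $g$ be the largest power of two not exceeding $h/(2\kappa)$, so that $g\ge m^\eta$. Let $N$ be the largest multiple of $g$ not exceeding $m/4$. Fix disjoint sets $C_1,C_2,Q\subseteq C-\{p\}$ of sizes $N$, $N$, and $\lfloor h/2\rfloor$.

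For $(u,v)\in C_1\times C_2$, let $F_{uv}$ be the set of votes that approve of exactly $u$, $v$, and $r-2$ members of $Q$, and rank $p$ next. These sets are disjoint and have a common probability $\varphi=\Theta(h^{r-2}/m^{r+1})$. Note that $N^2\varphi=O(1/m)$ and $n\varphi=\Omega(m^5)$.

1. Let $Z_{uv}$ be the absolute value of a fresh standard Gaussian, with sign $+$ if $uv$ is an edge and sign $-$ otherwise.
2. Let $H$ be the orthogonal block-diagonal $N\times N$ matrix whose blocks are normalized $g\times g$ Sylvester–Hadamard matrices. Put $Y=HZH^{\mathsf T}$. If some $|Y_{uv}|>\ln m$, output a fixed election.
3. Let $n_{uv}$ be the integer nearest to $n\varphi+\sqrt{n\varphi}\,Y_{uv}$. Draw $n_{uv}$ random votes conditioned on lying in $F_{uv}$.
4. Draw the remaining votes conditioned on lying in no $F_{uv}$, and shuffle all $n$ votes.

**Lemma 3.7.** On input $G(m,1/2)$, the output is within total variation distance $o(1)$ of $\mathrm{IC}_\mu(m,n)$.

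**Proof.** Here $Z$ has independent standard Gaussian entries, and hence so does $Y$. Under impartial culture, the vector of vote counts of the sets $F_{uv}$ is within distance $N^2\varphi=o(1)$ of a vector of independent Poisson variables with mean $n\varphi$. Each Poisson variable is within distance $O((n\varphi)^{-1/2})=o(m^{-2})$ of the rounded Gaussian in step 3. Given the counts, the two distributions agree. ∎

**Lemma 3.8.** If the input has a planted $\kappa$-clique, then w.h.p. there is $D\subseteq C_1\cup C_2\cup Q$ with $|D|\le h$ such that $D$ is successful, and so is $D-\{u\}$ for every $u\in C_1\cup C_2$.

**Proof.** Let $K_s$ be the part of the clique in $C_s$, for $s=1,2$. We have $\kappa g/m=m^{-\Omega(1)}$. So w.h.p. $|K_s|=\Theta(\kappa)$, all but $o(\kappa)$ members of $K_s$ are alone in their block of $H$, and no block contains more than $\ln m$ of them. Fix such a clique.

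The entries of $Z-\mathbb EZ$ are independent and 1-subgaussian. Hence $x^{\mathsf T}(Y-\mathbb EY)y$ is 1-subgaussian for all unit vectors $x,y$. Moreover,
$$\mathbb EY=c_0(H\mathbf 1_{K_1})(H\mathbf 1_{K_2})^{\mathsf T}$$
for an absolute constant $c_0>0$. Its entries are $O(\ln^2m/g)=o(1)$, so w.h.p. all $|Y_{uv}|\le\ln m$.

In a block with exactly one member of $K_s$, at least half the entries of $H\mathbf 1_{K_s}$ equal $+g^{-1/2}$. Let $D_s$ consist of these positions in all such blocks. Then $|D_s|=\Theta(\kappa g)$ and $|D_1|+|D_2|\le\kappa g\le h/2$. Put $D=D_1\cup D_2\cup Q$.

The sum of $Y$ over $D_1\times D_2$ has mean $\Theta(\kappa^2g)=\Theta(\kappa h)$ and standard deviation $O(h)$. So it is $\Omega(\kappa h)$ w.h.p. Removing one row or column changes it by at most $h\ln m=o(\kappa h)$. Fix such a $Y$, and let $D'$ be any of the sets in the statement.

For $z\notin D'$, let $P_z$ be the set of votes that approve of $z$ after $D'$ is deleted. Under impartial culture all $P_z$ have the same probability, which is $O(1/m)$. Let $q_z=O(1/m)$ be the probability of $P_z$ for a vote drawn in step 4. The expected score of $z$ is
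$$n\Pr(P_z)+\sum_{u,v}(n_{uv}-n\varphi)\big(\Pr(P_z\mid F_{uv})-q_z\big).$$
The terms involving $q_z$ total $O(m\sqrt{n\varphi}\ln m)=O(\sqrt{n/m}\,\ln m)$.

For $z\ne p$, the probability $\Pr(P_z\mid F_{uv})$ is $1$ if $z\in\{u,v\}$ and $0$ otherwise. So the other terms obey the same bound.

For $z=p$, this probability is $1$ if $u,v\in D'$ and $0$ otherwise. These terms contribute
$$\Omega(\sqrt{n\varphi}\,\kappa h)-O(h^2)=\Omega\big(\sqrt{n/m}\;\kappa(h/m)^{r/2}\big)=\Omega\big(\sqrt{n/m}\;m^{\eta/2}\big).$$

Each score is a constant plus a binomial variable of variance $O(n/m)$. It lies within $\sqrt{n/m}\,\ln m$ of its mean except with probability $e^{-\Omega(\ln^2m)}$. A union bound over $D'$ and $z$ completes the proof. ∎

**Proof of Theorem 3.1.** Let $\mathcal P$ be the output distribution of Construction 3.6 on planted inputs. By Lemma 3.7 and the hypothesis, every polynomial-time test accepts $\mathcal P$ and $\mathrm{IC}_\mu$ with probabilities that differ by $o(1)$.

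Under $\mathcal P$, constructive control with budget $h$ is possible w.h.p., by Lemma 3.8.

For destructive control, consider the event that there is a unique winner $w$ and $w\notin Q\cup\{p\}$. It holds w.h.p. under $\mathrm{IC}_\mu$, by Lemma 3.5 and symmetry. Since it is testable in polynomial time, it also holds w.h.p. under $\mathcal P$. Deleting $D-\{w\}$ then unseats $w$.

Under $\mathrm{IC}_\mu$, both kinds of control are impossible w.h.p. at the stated budgets, by Theorem 3.2(1) and Lemma 3.5.

An errorless algorithm answers "no" with probability $o(1)$ under $\mathcal P$, and hence under $\mathrm{IC}_\mu$. It also answers "yes" with probability $o(1)$ under $\mathrm{IC}_\mu$. This proves part 1.

The success of a polynomial-time chair is a polynomial-time test. It has probability $o(1)$ under $\mathrm{IC}_\mu$, and hence under $\mathcal P$. This proves part 2. ∎

### 3.4 An Efficient Stable Chair

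**Proof of Theorem 3.2(2).** Take $k=\lfloor(1+\eta/2)\lambda_rk_*\rfloor$, so that $\theta<a_r$. For $v\notin T\cup\{p\}$, put
$$F(T,v)=E_{T\cup\{v\}}-E_T,\qquad \mathrm{gain}_V(T,v)=k\cdot\mathrm{dev}_V(F(T,v)).$$
The sets $F(T,v)$ are disjoint for different $v$, and they increase with $T$.

*The algorithm.* Let $L$ be a large constant, let $y_j=(1-1/L)\sqrt{r(j/L)^{r-1}}$, and start with $T_0=\emptyset$. In round $j=0,\dots,L-1$, do the following.

1. Give weight $0$ to $p$ and to the members of $T_j$. Give every other $v$ weight $w_v=1$ if $j=0$, and otherwise
$$w_v=m^{L\min(\mathrm{gain}(T_j,v)-y_j,\,0)}.$$
2. Put $q_v=(k/L)\,w_v/\sum_zw_z$. Let $B_j=\{v:u_{j,v}<q_v\}$, where the seed consists of independent uniform numbers $u_{j,v}\in[0,1]$.
3. Put $T_{j+1}=T_j\cup B_j$.

Finally, extend $T_L$ as in Lemma 3.3. If a set ever has more than $3k$ members, output $\emptyset$.

*Success.* Let $j\ge1$, and let $|T|$ be within $k/\ell$ of $jk/L$. By (1) and (3), each $v\notin T\cup\{p\}$ has gain at least $y_j$ with probability $(k/m)^{(1-1/L)^2+o(1)}$. The expected number of such candidates is at least $2km^\gamma$, for some constant $\gamma>0$. By negative association, there are fewer than $km^\gamma$ with probability at most $\exp(-km^\gamma/4)$. W.h.p. this happens for no $j$ and $T$.

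By induction, w.h.p. the total weight in every round is at least $km^\gamma$, and $|B_j|$ is within $k^{2/3}$ of $k/L$. The candidates with gain below $y_j-1/L$ have total weight at most $1$, so w.h.p. none is chosen in any round $j\ge1$.

The sets $F(T_j,v)$ with $j\ge1$ and $v\in B_j$ are disjoint subsets of $E_{T_L}$. Let $F$ be the rest of $E_{T_L}$. By (1),
$$\Pr(F)/\pi=1-\frac1L\sum_{j=1}^{L-1}r(j/L)^{r-1}+o(1)\le r/L+o(1).$$
There are at most $\exp((1+o(1))k\ell)$ choices for the blocks $B_j$. By (2), w.h.p. $\mathrm{dev}(F)\ge-2\sqrt{r/L}$ for all of them. Therefore
$$X(T_L)\ge\frac1L\sum_{j=1}^{L-1}\Big(y_j-\frac1L\Big)-2\sqrt{r/L}-o(1).$$
As $L\to\infty$, the right side tends to $a_r>\theta$. For large $L$, Lemma 3.3 yields a successful set of size $k+o(k)$.

*Stability.* Let primes refer to the run on $V'$. We show by induction that w.h.p. $|T_j\triangle T_j'|\le km^{-b}$ for some constant $b=b_j>0$. We have $T_1=T_1'$. In the inductive step we may assume $b\le\min(\delta,\gamma,1/(r+2))$.

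Fix $T,T'$ of size at most $2k$ with $|T\triangle T'|\le km^{-b}$. Fix $k$ candidates $v$ outside $T\cup T'\cup\{p\}$, and signs $s_v$. The variable
$$\sum_vs_v\big(\mathbf 1[V_i\in F(T,v)]-\mathbf 1[V'_i\in F(T',v)]\big)$$
is bounded by $2$. It is nonzero with probability $O(m^{-b}\pi)$. Indeed, redrawn votes contribute $O(m^{-\delta}\pi)$, and the bound on second differences gives $\Pr(F(T,v)\triangle F(T',v))=O(m^{-b}\pi/k)$.

With $y=m^{-b/3}$, the bound (2) is $e^{-\omega(k\ell)}$. So w.h.p., for all such $T,T'$, fewer than $k$ candidates have
$$|\mathrm{gain}_V(T,v)-\mathrm{gain}_{V'}(T',v)|>m^{-b/3}.$$

Thus $w'_v=(1+O(m^{-b/3}\ln m))w_v$ for all but $2k$ candidates. Each weight is at most $1$ and the total is at least $km^\gamma$. It follows that $\sum_v|q_v-q_v'|=O(km^{-b/3}\ln m)$. Markov's inequality completes the induction with $b_{j+1}=b/4$.

The final extension adds $o(k)$ candidates w.h.p., and outputs never have more than $3k$ members. So the chair is $\delta$-stable. ∎

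### 3.5 No Stable Chair Does Better

We now prove Theorem 3.2(3). Take $k=\lfloor(1-\eta)\lambda_rk_*\rfloor$, so that $\theta>a_r$, and let $\xi=\min(1,(\theta-a_r)/2)$. Call $\mathcal A$ *good on $V$* if
$$\mathcal A(V)\subseteq C-\{p\},\qquad|\mathcal A(V)|\le k,\qquad X_V(\mathcal A(V))\ge a_r+\xi.$$
By Lemma 3.3, it suffices to show that a $\delta$-stable chair is good with probability $o(1)$. Suppose instead that this probability is at least a constant $q>0$ for infinitely many $m$, and consider only those $m$.

We will run the chair on a grid of related elections. Stability forces one of its outputs to split into many thin layers, none of which gains much more than a greedy round would. That output cannot be good.

Choose constants
$$L=\lceil6\sqrt r/\xi\rceil,\quad\zeta=\frac{\xi}{3(L+1)},\quad\gamma=\frac{\zeta^2}{32(r+2)},\quad\delta=\frac\gamma{13L^3},$$
and let $A=24(r+2)/\zeta^2$ and $A'=2^{L+2}A$. Put
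$$\tau=\lceil m^\delta\ln m\rceil,\qquad G=(\tau+1)^L,\qquad d=G^{3L+2}.$$
Then $d^LG\le(\tau+1)^{6L^3}\le m^{\gamma/2}$. All candidate sets below are subsets of $C-\{p\}$.

**Construction 3.9.** Since $\mu$ is rational, a random vote is a function of a uniform element of some finite cyclic group $\Gamma$. So elements of $\Gamma^n$ describe elections. A *step* redraws each of the $n$ coordinates independently with probability $m^{-\delta}$.

Independently for each $j\in[L]$, choose a uniform starting point in $\Gamma^n$ and run $d$ independent walks of $\tau$ steps from it. Let $g^j_{i,t}$ be the position of the $i$th walk at time $t$. For $\mathbf i\in[d]^L$ and $x\in\{0,\dots,\tau\}^L$, put
$$V^{\mathbf i,x}=\sum_{j=1}^Lg^j_{i_j,x_j}.$$
We call these elections the *ensemble*.

Each election in the ensemble has distribution $\mathrm{IC}_\mu$. Neighboring grid points give a pair distributed as in Definition 2.3. Different voters are independent throughout. We need two more properties.

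**(E1)** If $x_j=0$, then $V^{\mathbf i,x}$ does not depend on $i_j$.

**(E2)** Fix a voter and two elections $V^{\mathbf i,x}$ and $V^{\mathbf i',x'}$. Let $e$ be the probability that the voter is redrawn in none of the steps separating them. In that case the two votes are equal, and otherwise they are independent. So the events that they lie in $F$ and $F'$, respectively, have covariance
$$e\,\big(\Pr(F\cap F')-\Pr(F)\Pr(F')\big).$$
If $x_j=\tau$ and $i_j\ne i'_j$ for some $j$, then $e\le(1-m^{-\delta})^\tau\le1/m$.

For given $\mathbf i$, call a unit cell of the grid *fine* if $\mathcal A$ is good at all its corners and the outputs at any two corners differ in at most $k/L$ candidates.

**Lemma 3.10.** For some fixed seed, with probability at least $\exp(-O(m^{\gamma/2}))$, all cells are fine for all $\mathbf i$.

**Proof.** The transition matrix of a step is symmetric, stochastic, and positive semidefinite. So $\mathbb E[f(g_0)f(g_1)]\ge(\mathbb Ef)^2$ for consecutive positions $g_0,g_1$ of a walk. Apply this in each of the $L$ directions in turn, conditioning on the other directions and the seed, and using Jensen's inequality. It shows that all corners of a given cell are good with probability at least $q^{2^L}$.

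By stability, the outputs along an edge of the cell differ in more than $k/L^2$ candidates with probability $o(1)$. Hence for some seed a cell is fine with probability at least $q_1=q^{2^L}/2$.

The Blakley–Roy inequality [BR65] states that $\langle u,M^\tau u\rangle\ge\langle u,Mu\rangle^\tau$ for every symmetric nonnegative matrix $M$ and nonnegative unit vector $u$. Thus, for every symmetric $f\ge0$,
$$\mathbb E\prod_{t=1}^\tau f(g_{t-1},g_t)\ge\big(\mathbb Ef(g_0,g_1)\big)^\tau.$$
Conditioning on the common starting point and using Jensen's inequality gives the same bound for the product over all $d$ walks, with exponent $d\tau$.

Being fine is a function of $L$ pairs of consecutive positions, and it is symmetric within each pair. Let $P_j$ be the probability that all cells are fine that use arbitrary steps in directions $1,\dots,j$ and one fixed step in each other direction. Condition on all directions except $j$, apply the last bound, and use Jensen's inequality again. This gives $P_j\ge P_{j-1}^{d\tau}$. Hence $P_L\ge q_1^{(d\tau)^L}$. ∎

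Let $V$ be in the ensemble, and let $T,B$ be disjoint with $|T|=tk$, $|B|=\beta k$, and $t+\beta\le1$. Call the triple $(V,T,B)$ *rich* if
$$X_V(T\cup B)-X_V(T)\ge\sqrt{\beta\big((t+\beta)^r-t^r\big)}+\zeta. \tag{4}$$
A *chain over $K$* is a sequence of rich triples $(V_a,T_a,B_a)$, $a=1,\dots,s$, such that $K\cup B_1\cup\dots\cup B_{a-1}$ contains $T_a$ and is disjoint from $B_a$.

Say that a set $U$ *serves* $\mathbf i$ if $X_{V^{\mathbf i,x}}(T)\ge\zeta$ for some $T\subseteq U$ with $|T|\le k$ and some $x$ that has a coordinate equal to $\tau$.

**Lemma 3.11.** With probability at least $1-2e^{-k}$, both of the following hold.

1. If $|K|\le km^{\gamma/2}$, every chain over $K$ has length at most $A|K|/k$.
2. Every $U$ with $|U|\le A'G^{3L+1}k$ serves fewer than half of all $\mathbf i\in[d]^L$.

**Proof.** We use two counts, both based on $\ln(m+1)\le(r+2)\ell$.

* There are at most $\exp(sk\ell\zeta^2/24)$ sets of size at most $sk/A$.
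* A set of size at most $km^\gamma$ has at most $(em^\gamma)^k\le\exp(k\ell\zeta^2/32+k)$ subsets of size at most $k$.

For part 1, it suffices to exclude chains of length $s=\lfloor A|K|/k\rfloor+1=O(m^{\gamma/2})$. Fix the sets and ensemble indices of a potential chain. Let $y_a$ be the right side of (4) for its $a$th triple, and put
$$w_a=(t_a+\beta_a)^r-t_a^r+\zeta^2/4.$$

The sets $F_a=E_{T_a\cup B_a}-E_{T_a}$ satisfy $\Pr(F_a)\le\pi w_a$. They are pairwise disjoint. Indeed, a vote in $F_a$ ranks a member of $B_a$ above $p$, and a vote in an earlier set does not.

Apply (2) to the sum over $a$ of $y_a/w_a$ times the indicator that the voter's vote in $V_a$ lies in $F_a$. By (E2), the covariances are nonpositive. So we may take $W=y=\sum_ay_a^2/w_a$ and $M=8s/\zeta^2$, and then $\rho M=o(1)$.

Since $y_a\ge\sqrt{\beta_aw_a}+\zeta/2$ and $w_a\le2$, we have $y_a^2/w_a\ge\beta_a+\zeta^2/8$. All $s$ triples are therefore rich with probability at most
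$$\exp\Big(-k\ell\sum_a\big(\beta_a+\zeta^2/8-o(1)\big)\Big).$$

There are at most $\exp(\beta_ak\ell+O(k))$ choices of $B_a$ of given size, and at most $m^2$ choices of that size and of $V_a$. The choices of $K$ and of the $T_a$ were counted above. The union bound for length $s$ is thus
$$\exp\Big(-sk\ell\zeta^2\Big(\frac18-\frac1{24}-\frac1{32}-o(1)\Big)\Big).$$
These bounds sum over $s\ge1$ to at most $e^{-k}$.

For part 2, let $s=\lceil AA'G^{3L+1}\rceil=o(d)$. Suppose $U$ serves at least half of all $\mathbf i$. We can greedily select $s$ of them that pairwise differ in every coordinate, since each selection excludes at most a fraction $L/d$.

Fix these indices and their witnesses $x$ and $T$. By (E2), the sum of the $s$ corresponding indicators has variance at most $\pi(s+s^2/m)\le2s\pi$. By (2) with $M=s$ and $y=s\zeta$, all witnesses work with probability at most $\exp(-sk\ell\zeta^2/3)$. The same counts give a union bound of at most $e^{-k}$. ∎

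Since $k=\Omega(\sqrt m)$, the events of Lemmas 3.10 and 3.11 occur together for some ensemble. The next lemma gives the desired contradiction.

**Lemma 3.12.** If both conclusions of Lemma 3.11 hold, then some cell is not fine.

**Proof.** Suppose all cells are fine, and write $S^{\mathbf i,x}=\mathcal A(V^{\mathbf i,x})$. The union $I$ of all outputs has at most $km^{\gamma/2}$ members. In this proof all sets, including those in chains, are subsets of $I$.

*Step 1: Closures.* The following device resembles the closures used for sparse random graphs [SS88]. Call $U$ *$c$-closed* if, for every $K$, each chain over $U\cup K$ has length at most $c|K|/k$. In particular, no nonempty chain over $U$ then exists. By Lemma 3.11, $\emptyset$ is $A$-closed.

We claim that if $U$ is $c$-closed with $c\ge1$, then for every $K$ there is a $2c$-closed $U'\supseteq U\cup K$ with $|U'-U|\le4c|K|$.

Choose $K'\supseteq K$ and a chain over $U\cup K'$, of length $s$, to maximize $s-2c|K'|/k$. Comparison with $K$ and the empty chain gives
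$$-2c|K|/k\le s-2c|K'|/k\le-c|K'|/k.$$
So $|K'|\le2|K|$ and $s\le2c|K|/k$. Let $U'$ be the union of $U$, $K'$, and the blocks $B_a$ of the chain. It satisfies the size bound.

Suppose some chain over $U'\cup K''$ were longer than $2c|K''|/k$. We may assume $K''\cap U'=\emptyset$. Appending this chain to the chosen one gives a chain over $U\cup K'\cup K''$ with a larger value. This contradicts maximality and proves the claim.

*Step 2: Layers.* Keep the ensemble fixed and choose $\mathbf i$ uniformly at random. For $0\le j\le L$, put $\varepsilon_j=G^{-3(L-j)}$ and
$$K_j=\big\{v:\Pr[v\in S^{\mathbf i,x}\mid i_1,\dots,i_j]\ge\varepsilon_j\text{ for some }x\big\}.$$
Then $|K_j|\le Gk/\varepsilon_j$.

Starting from $U_{-1}=\emptyset$, apply Step 1 to $K_0,\dots,K_L$ in turn. This gives sets $U_0\subseteq\dots\subseteq U_L$. Each $U_j$ contains $K_j$, is $2^{j+1}A$-closed, and depends only on $i_1,\dots,i_j$. The *layer* $U_j-U_{j-1}$ has at most $A'Gk/\varepsilon_j$ members. In particular, $|U_0|\le A'G^{3L+1}k$. Also, $U_L$ contains $S^{\mathbf i,x}$ for all $x$.

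For $j\ge1$, call layer $j$ *thick at $x$* if it contains more than $2k/L$ members of $S^{\mathbf i,x}$. If $x_j=0$ and $v\notin U_{j-1}$, then by (E1),
$$\Pr[v\in S^{\mathbf i,x}\mid i_1,\dots,i_j]=\Pr[v\in S^{\mathbf i,x}\mid i_1,\dots,i_{j-1}]<\varepsilon_{j-1}.$$
So when $x_j=0$, layer $j$ contains at most $A'k/G^2$ members of $S^{\mathbf i,x}$ in expectation.

Apply Markov's inequality and a union bound over the at most $LG$ pairs $(j,x)$. For all but an $o(1)$ fraction of the indices $\mathbf i$, no layer $j$ is thick at any point with $x_j=0$. By Lemma 3.11(2), we can fix such an $\mathbf i$ that $U_0$ does not serve.

*Step 3: Some layer is thick whenever a coordinate equals $\tau$.* Suppose $x$ has a coordinate equal to $\tau$ but no thick layer. Write $S=S^{\mathbf i,x}$ and $t_j=|S\cap U_j|/k$, and evaluate $X$ in $V^{\mathbf i,x}$.

Since $U_0$ does not serve $\mathbf i$, we have $X(S\cap U_0)<\zeta$. Since $U_{j-1}$ is closed, the triple with $T=S\cap U_{j-1}$ and $B=S\cap(U_j-U_{j-1})$ is not rich. Summing over the layers gives
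$$X(S)<(L+1)\zeta+\sum_{j=1}^L(t_j-t_{j-1})\sqrt{rt_j^{r-1}}\le\frac\xi3+a_r+\frac{2\sqrt r}L<a_r+\xi.$$
The middle inequality compares an upper Riemann sum of mesh at most $2/L$ with the integral defining $a_r$. So $\mathcal A$ is not good at $x$, a contradiction.

*Step 4: A fixed point.* We argue as in Gale's derivation of the Hex theorem from Brouwer's theorem [Gal79]. If some layer is thick at $x$, choose one such layer $j$ and map $x$ to $x-e_j$, where $e_j$ is the $j$th unit vector. Otherwise map $x$ to $x+(1,\dots,1)$. By Steps 2 and 3, this maps the grid into itself.

Extend the map multilinearly on each cell to a continuous self-map of $[0,\tau]^L$. By Brouwer's theorem it has a fixed point. There, a convex combination of the displacements at the corners of one cell vanishes. Such a combination must use all of $-e_1,\dots,-e_L$ and $(1,\dots,1)$.

So each of the $L$ layers is thick at some corner of this cell. The cell is fine, so the output at any one corner has more than $k/L$ members in each of these $L$ disjoint layers. It then has more than $k$ members, a contradiction. ∎

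This completes the proof of Theorem 3.2.

## 4 Conclusions and Open Questions

In random elections with short approval lists and no bullet votes, the resistance of SP-AV to deleting candidates is more than a worst-case phenomenon. Under the planted clique hypothesis, both decision problems defeat errorless algorithms on almost all elections, over a polynomially wide range of budgets. For constructive control there is also a range in which a control action almost always exists and stable chairs almost never find one. That range is empty for plurality.

The results also quantify the tradeoff between approval voting and SP-AV raised in [ENR09]. Rule 1 lowers the typical cost of constructive control from order $m$ to order $m^{r/(r+1)}$. Under impartial culture, computational difficulty then raises this cost by less than 11 percent. On elections that merely look impartial to efficient tests, it can raise the cost by a polynomial factor, assuming the hypothesis.

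Theorem 3.2(3) does not cover all polynomial-time chairs. The hard controllable elections of Theorem 3.1(2) are only computationally indistinguishable from impartial culture. The main open question is whether a standard assumption rules out every polynomial-time chair, under impartial culture itself, at budgets between $k_*$ and $\lambda_rk_*$. We have also not treated sharp thresholds for destructive control, approval lists whose length grows with $m$, or the other twenty control types.

## References

[AS16] N. Alon and J. Spencer. *The Probabilistic Method*. Wiley, 4th edition, 2016.

[BBH18] M. Brennan, G. Bresler, and W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. *COLT*, 2018.

[BCLN25] H. Bui, M. Chavrimootoo, K. Le, and S. Nguyen. Approximating electoral control problems. arXiv:2509.19279, 2025.

[Ben03] V. Bentkus. On the dependence of the Berry–Esseen bound on dimension. *Journal of Statistical Planning and Inference* 113, 2003.

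[BGG25] S. Bhamidi, D. Gamarnik, and S. Gong. Finding a dense submatrix of a random matrix. Sharp bounds for online algorithms. arXiv:2507.19259, 2025.

[BR65] G. Blakley and P. Roy. A Hölder type inequality for symmetric matrices with nonnegative entries. *Proceedings of the AMS* 16, 1965.

[BS06] S. Brams and M. R. Sanver. Critical strategies under approval voting: Who gets ruled in and ruled out. *Electoral Studies* 25, 2006.

[BTT92] J. Bartholdi, C. Tovey, and M. Trick. How hard is it to control an election? *Mathematical and Computer Modelling* 16, 1992.

[EFRS15] G. Erdélyi, M. Fellows, J. Rothe, and L. Schend. Control complexity in Bucklin and fallback voting (two papers: a theoretical and an experimental analysis). *Journal of Computer and System Sciences* 81, 2015.

[ENR09] G. Erdélyi, M. Nowak, and J. Rothe. Sincere-strategy preference-based approval voting fully resists constructive control and broadly resists destructive control. *Mathematical Logic Quarterly* 55, 2009. arXiv:0806.0535.

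[Fri90] A. Frieze. On the independence number of random graphs. *Discrete Mathematics* 81, 1990.

[Gal79] D. Gale. The game of Hex and the Brouwer fixed-point theorem. *American Mathematical Monthly* 86, 1979.

[GJW24] D. Gamarnik, A. Jagannath, and A. Wein. Hardness of random optimization problems for Boolean circuits, low-degree polynomials, and Langevin dynamics. *SIAM Journal on Computing* 53, 2024.

[GL18] D. Gamarnik and Q. Li. Finding a large submatrix of a Gaussian random matrix. *Annals of Statistics* 46, 2018.

[HH09] C. Homan and L. Hemaspaandra. Guarantees for the success frequency of an algorithm for finding Dodgson-election winners. *Journal of Heuristics* 15, 2009.

[HHR07] E. Hemaspaandra, L. Hemaspaandra, and J. Rothe. Anyone but him: The complexity of precluding an alternative. *Artificial Intelligence* 171, 2007.

[HS25a] B. Huang and M. Sellke. Tight Lipschitz hardness for optimizing mean field spin glasses. *Communications on Pure and Applied Mathematics* 78, 2025.

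[HS25b] B. Huang and M. Sellke. Strong low degree hardness for stable local optima in spin glasses. arXiv:2501.06427, 2025.

[JP83] K. Joag-Dev and F. Proschan. Negative association of random variables with applications. *Annals of Statistics* 11, 1983.

[Men13] C. Menton. Normalized range voting broadly resists control. *Theory of Computing Systems* 53, 2013.

[MR15] E. Mossel and M. Rácz. A quantitative Gibbard–Satterthwaite theorem without neutrality. *Combinatorica* 35, 2015.

[RS13] J. Rothe and L. Schend. Challenges to complexity shields that are supposed to protect elections against manipulation and control: A survey. *Annals of Mathematics and Artificial Intelligence* 68, 2013.

[SS88] S. Shelah and J. Spencer. Zero-one laws for sparse random graphs. *Journal of the AMS* 1, 1988.
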